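# On the dimension of the set of optima: the price of rotated useless variables in a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparison-based algorithms are known to be insensitive to useless variables. For a sphere function whose set of optima has codimension $m$ in $\mathbb R^d$, precision $\epsilon$ costs $\Theta(m\log(1/\epsilon))$ comparisons, even after an unknown rotation. We ask what happens when the returned point must belong to the box $(0,1)^d$, which is known to contain an optimum. Let $u=d-m$ be the number of useless directions. We prove that, for fixed $d$ and small enough $\epsilon$, the worst-case number of comparisons needed for reaching fitness $\epsilon^2$ is
$$\Theta\big((m+\min(m,u)^2)\log(1/\epsilon)\big),$$
with universal constants. In this regime, the first $\sqrt m$ useless directions are free up to a constant factor. The cost then grows quadratically until $u=m$, and further useless directions are free again. The lower bound holds for randomised algorithms that may evaluate points outside the box. The upper bound is reached by a deterministic algorithm that stays inside.

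## 1 Introduction

The function $x_1^2+\dots+x_m^2$ on $\mathbb R^d$ has $m$ critical variables of equal weight and $d-m$ useless ones. Berthier and Teytaud [3] studied its translations and rotations on the domain $(0,1)^d$. They gave a lower bound of order $m\log(1/\epsilon)$ comparisons, matched it when the useless directions are coordinate axes, and conjectured the same upper bound for all rotations. The intuition is that an isotropic algorithm does not notice the useless directions.

Such an algorithm does move along these directions, however, and in a box it eventually meets a face. There the problem changes. The function $x_1^2+(\sigma x_2+\sqrt{1-\sigma^2}\,x_3)^2$ is a rotated sphere with one useless direction, but on the face $x_3=0$ it is the ellipsoid $x_1^2+\sigma^2x_2^2$. An algorithm may leave the face and exploit the perfect conditioning of the whole function. We determine whether it can thereby avoid paying for the ellipsoid.

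**Notations.** The domain is $D=(0,1)^d$. We take $1\le m\le d$ and put $u=d-m$ and $L=\log_2(1/\epsilon)$. As in [3], $F_{m,d}$ is the family of functions
$$f(x)=\|P(x-x^*)\|^2,$$
where $x^*\in D$ and $P$ is an orthogonal projection of rank $m$. Thus $\sqrt{f(x)}$ is the distance from $x$ to the affine set of optima $x^*+\ker P$.

A comparison of $z$ and $z'$ returns the sign of $f(z)-f(z')$, possibly zero. Algorithms know $d$, $m$ and $\epsilon$, and only comparisons are counted. An algorithm *reaches precision $\epsilon$* if it outputs $\hat x\in D$ with $f(\hat x)\le\epsilon^2$.

Inside proofs, $\epsilon\to0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may then depend on the dimensions and on the failure probability, but not on $\epsilon$, the function or the algorithm. $\tilde O$ also hides powers of $L$.

**Impact of useless variables in a box.** Theorems 1 and 2 give the worst-case cost per bit of precision, up to universal constants.

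| Useless directions | Comparisons per bit as $\epsilon\to0$ |
|---|---|
| $u\le\sqrt m$ | $m$ |
| $\sqrt m\le u\le m$ | $u^2$ |
| $u\ge m$ | $m^2$ |

In dimension $d$, the ordinary sphere therefore costs order $d$ per bit, whereas a sphere with $d/2$ useless directions costs order $d^2$. Enlarging the set of optima makes it harder to reach.

In particular, the conjecture of [3] is false if the output must lie in $D$ and the guarantee must be uniform over $F_{m,d}$. Our hard functions depend on $\epsilon$ and have their optima near the boundary. We do not address the weaker reading in which the threshold on $\epsilon$ depends on the function.

## 2 Theoretical analysis: impact of the box on the number of comparisons

We begin with earlier work. Lower bounds of order $m\log(1/\epsilon)$ come from counting the bits needed to describe a solution [3, 11, 13]. Without constraints they are attained. Akimoto, Auger and Glasmachers [1] prove the matching rate for the $(1+1)$-ES on the sphere, and it transfers to $F_{m,d}$ because projected Gaussian mutations are Gaussian. Golovin et al. [12] treat more general functions of low latent dimension.

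Bound constraints are a known difficulty for random embeddings. Cartis, Massart and Otemissov [5] obtain bounds on the success probability of that method which depend on the ambient dimension. These bounds say nothing about other algorithms.

For general smooth convex functions, cutting planes need a number of comparisons quadratic in the dimension, up to logarithmic factors [17]. Quadratic or nearly quadratic lower bounds were recently obtained for nonsmooth functions [14] and for ill-conditioned quadratics [8, 15]. To our knowledge, no lower bound beyond order $m$ per bit was known for $F_{m,d}$, and no upper bound per bit independent of $d$ was known in the box.

### 2.1 Lower bound

**Theorem 1.** *There is a universal $c>0$ with the following property. Fix $\delta<1$ and $1\le m\le d$, and let $\epsilon$ be small enough in terms of $d$ and $\delta$. Suppose that a randomised algorithm makes at most $N$ comparisons of points of $\mathbb R^d$, and reaches precision $\epsilon$ with probability at least $1-\delta$ on every $f\in F_{m,d}$. Then*
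$$N\ge c\,(m+\min(m,u)^2)\,L .$$

**Remarks.** We hide a nearly singular linear system in a face of the box. An algorithm that solves it must behave differently on exactly singular systems, whose planted solution cannot be identified. We show that this distinction is expensive.

The scheme is the corruption method of communication complexity [16]. The power sum in Step 2 follows Chattopadhyay, Lovett and Vinyals [6]. Constants are not optimised.

We need two lemmas. The *complexity* of a semialgebraic set is the sum of the degrees of its defining polynomials, and that of a map is the complexity of its graph. In fixed dimension, composition, differentiation and taking level sets increase complexity polynomially. The number of connected components is also polynomial in the complexity [2].

We use the Yomdin–Gromov lemma in the form of Binyamini and Novikov [4, Theorem 1]. An $M$-dimensional semialgebraic subset of $[0,1]^M$ of complexity $b$ is the union of the images of $\mathrm{poly}(b)$ semialgebraic $C^2$ maps defined on $(0,1)^M$. These maps have complexity $\mathrm{poly}(b)$, and their partial derivatives of order at most two are bounded by $2$. The polynomials depend on $M$ only.

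We also need to control the Jacobian $J_\psi=|\det d\psi|$.

**Lemma 1.** *Fix $M$ and $p>0$, and put $\rho=\epsilon^{1/6}$. Let $\mathcal B$ be a semialgebraic subset of a unit cube of $\mathbb R^M$, of complexity $O(L)$. There are $\tilde O(1)$ semialgebraic $C^2$ maps $\psi:(0,1)^M\to\mathcal B$, of complexity $\tilde O(1)$ and with first and second derivatives $O(1)$, and semialgebraic sets $G_\psi\subset(0,1)^M$, such that:*

1. *the sets $\psi(G_\psi)$ cover $\mathcal B$ up to volume $\tilde O(\rho^p)$;*
2. *for $y\in G_\psi$ we have $J_\psi(y)\ge\rho^p$, and $J_\psi$ stays within a factor $4$ of $J_\psi(y)$ on a ball of radius $\Omega(\rho)$ centred at $y$ and contained in $(0,1)^M$.*

**Proof.** Precompose every Yomdin–Gromov map with $y\mapsto(3y_j^2-2y_j^3)_j$. Images are unchanged. For the resulting maps $\phi$, the function $J_\phi$ is $O(1)$-Lipschitz and tends to zero at the boundary. So if $J_\phi(y)\ge\rho$, a ball of radius $\Omega(\rho)$ around $y$ lies in the cube, and on it $J_\phi$ stays within a factor $2$ of $J_\phi(y)$.

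We build the maps by generations, discarding sets of dimension less than $M$. A map of generation $i$ has the form $\psi=\psi'\circ\phi$, where on the image of $\phi$ the function $J_{\psi'}$ is at most $\rho^{i-1}$ and varies by a factor at most $2$. For $i=1$, the map $\psi'$ is the identity and the maps $\phi$ cover $\mathcal B$.

Put $G_\psi=\{J_\phi\ge\rho,\ J_\psi\ge\rho^p\}$, so that property 2 holds. Discard $\{J_\psi<\rho^p\}$, whose image has volume at most $\rho^p$. On the rest of the cube, $\rho^p\le J_\psi<\rho^i$. Split this rest into $O(L)$ sets according to the dyadic range of $J_\psi$, and cover each by new maps $\phi$. Their compositions with $\psi$ form generation $i+1$.

Nothing remains after $\lceil p\rceil$ generations, so all counts and complexities are $\tilde O(1)$. ∎

Matrices in this subsection carry the Frobenius norm. Given $\theta>0$, call a $k\times k$ matrix *spread* if it has norm $1$ and at least $k/2$ of its singular values are at least $\theta$.

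**Lemma 2.** *For some $\theta=\theta(k)>0$ the following holds. If a linear space $\mathcal N$ of $k\times k$ matrices contains no spread matrix, then some $T\perp\mathcal N$ satisfies $\|T\|\le3$ and $\det(\mathrm{Id}+T)\le-1$.*

**Proof.** Otherwise take counterexamples $\mathcal N_i$ with $\theta_i\to0$, converging to a space $\mathcal N$. All matrices in $\mathcal N$ have rank less than $k/2$. We use an argument of Flanders [10].

Let $\Xi_0\in\mathcal N$ have maximal rank $j$. The kernels of $\Xi_0$ and $\Xi_0^\top$ have dimension greater than $k/2$, so they share a unit vector $b$. Let $\Xi\in\mathcal N$. In singular bases of $\Xi_0$ containing $b$, one minor of order $j+1$ of $\Xi_0+t\Xi$ equals $\omega t\,b^\top\Xi b+O(t^2)$ with $\omega\ne0$. By maximality of $j$, we get $b^\top\Xi b=0$.

So $T=-3bb^\top$ is orthogonal to $\mathcal N$, and $\det(\mathrm{Id}+T)=-2$. Its projection onto $\mathcal N_i^\perp$ gives a contradiction for large $i$. ∎

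**Proof of Theorem 1.** First fix $P$ and draw $x^*$ uniformly. For a fixed random seed there are at most $3^N$ outputs, each correct with probability $O(\epsilon^m)$. Hence $N\ge mL/2$ for small $\epsilon$.

This proves the theorem when $\min(m,u)<402$. Otherwise put
$$k=\lfloor\min(m,u)/402\rfloor,\quad r=200k,\quad n=r+k,\quad M=rk,\quad \sigma=\epsilon^{1/3}.$$
We show that $N\ge k^2L/14$. We may assume $N=O(L)$.

**Step 1: a linear system in a face.** Let $\mathcal X$ be a closed unit cube of $k\times r$ matrices, all of rank $k$, and let $\mathcal Y=(-\frac12,\frac12)^{r\times k}$. Let $\lambda$ be Lebesgue measure on $\mathcal X\times\mathcal Y$. For $(C,E)\in\mathcal X\times\mathcal Y$, put
$$A=\begin{pmatrix}\mathrm{Id}_r&-E\\ C&0\end{pmatrix}.$$
Let $\Pi_E$ and $\Pi_C$ be the orthogonal projections onto the spans of the first $r$ rows and of the last $k$ rows of $A$.

Take $a\in(0,1)^n$. In the variables $(x,s,s')\in\mathbb R^{3n}$, with $w=(s-s')/\sqrt2$, define
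$$f=\tfrac12\|\Pi_C(x-a+w)\|^2+\tfrac12\|\Pi_E(x-a-w)\|^2+\tfrac1{2n}\Big(\sum_i(s_i+s_i')-2n\epsilon\Big)^2. \tag{1}$$
The linear forms $(x_i\pm w_i)/\sqrt2$ and $\sum_i(s_i+s_i')/\sqrt{2n}$ are orthonormal. So $f\in F_{n+1,3n}$, with optimum $(a,\epsilon\mathbf 1,\epsilon\mathbf 1)$. Since $m\ge n+1$ and $u\ge2n-1$, we obtain a member of $F_{m,d}$ by adding useless coordinates and fixed terms $(z_j-\frac12)^2$ in further coordinates.

At a point of $D$ with $f\le\epsilon^2$, the last term of (1) and the positivity of $s,s'$ give $w=O(\epsilon)$. The first two terms then give
$$A(x-a)=O(\epsilon). \tag{2}$$

Choose $\gamma=\gamma(k)\in(0,\frac14]$ such that $\det(\mathrm{Id}+T+\Delta)<0$ whenever $\|T\|\le3$, $\det(\mathrm{Id}+T)\le-1$ and $\|\Delta\|\le2\gamma$. Define
$$\mathcal H=\{(C,E):\|CE-\sigma\mathrm{Id}\|\le\gamma\sigma\},$$
$$Z_C=\{E\in\mathcal Y:\det(CE)=0,\ \|CE-\sigma\mathrm{Id}\|\le4\sigma\}.$$
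Writing "area" for $(M-1)$-dimensional Hausdorff measure, put
$$\nu(\mathcal S)=\int_{\mathcal X}\operatorname{area}\{E\in Z_C:(C,E)\in\mathcal S\}\,dC .$$
The maps $E\mapsto CE$ are onto, with singular values bounded above and below. Singular matrices form a cone of dimension $k^2-1$ with locally finite measure. Therefore
$$\lambda(\mathcal H)=\Omega(\sigma^{k^2}),\qquad \nu(\mathcal X\times\mathcal Y)=O(\sigma^{k^2-1}).$$

The Schur complement of $\mathrm{Id}_r$ in $A$ is $CE$, so $\|A^{-1}\|=O(1/\sigma)$ on $\mathcal H$. By (2), a correct output on $\mathcal H$ has its $x$-part within $c_1\sigma^2$ of $a$, for some constant $c_1$. Given $a$ and the seed, let $\mathcal S$ be the set of all $(C,E)$ for which the output has this last property.

Draw $a$ uniformly. If $CE$ is singular, then $f$ does not change when $a$ moves along a nonzero vector of $\ker A$, and neither does the output. So a singular pair belongs to $\mathcal S$ with probability $O(\sigma^2)$. Averaging over $a$ and the seed,
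$$\mathbb E\,\lambda(\mathcal S\cap\mathcal H)=\Omega(\sigma^{k^2}),\qquad \mathbb E\,\nu(\mathcal S)=O(\sigma^{k^2+1}). \tag{3}$$

**Step 2: rectangles.** Fix $a$ and the seed. We claim that $\mathcal X\times\mathcal Y$ is, up to a $\lambda$-null set, a countable disjoint union of rectangles $R=\mathcal A\times\mathcal B$ such that the output is constant on each $R$, each $\mathcal B$ has complexity $O(L)$, and
$$\sum_R\lambda(R)^{3/4}\le24^N. \tag{4}$$

By (1), a comparison returns the sign of $X(C)-Y(E)$, where $X$ and $Y$ are rational functions of bounded degree. Under the normalised measure on a current rectangle, $X$ and $Y$ are independent. Let $\mu$ be the sum of their laws.

Starting from $\mathbb R$, recursively split each open interval at a $\mu$-median, into a point and two open intervals. At depth $j$ there are at most $2^j$ intervals, each of mass at most $2^{1-j}$. So $X$ and $Y$ both fall in a given one with probability at most $4^{-j}$. Splitting this interval divides that event into nine rectangles. The sign of $X-Y$ is constant on seven of them, and the other two pass to depth $j+1$.

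The undecided probability tends to zero. The $3/4$-powers of the probabilities of the decided rectangles sum to at most
$$7\sum_{j\ge0}2^j4^{-3j/4}<24.$$
Each decided rectangle adds at most two conditions on $E$. Induction on the number of comparisons proves the claim.

Steps 3 and 4 show that each of these rectangles satisfies
$$\lambda(R\cap\mathcal H)\le\tilde O\big(\nu(R)+\sigma^{8k^2}\big). \tag{5}$$

**Step 3: few pairs are blocked.** Apply Lemma 1 to $\mathcal B$ with $p=M/12$. Here $\rho=\sigma^{1/2}$ and $\rho^p=\sigma^{M/24}\le\sigma^{8k^2}$, so the uncovered part fits in (5).

Fix a map $\psi$. For $y\in G_\psi$ and $C\in\mathcal X$, define $\mathcal T:\mathbb R^M\to\mathbb R^{k\times k}$ by $\mathcal Tv=C\,(d\psi(y)v)$. Its adjoint is $\mathcal T^*\Xi=d\psi(y)^*(C^\top\Xi)$. Call $(C,y)$ *blocked* if $\|\mathcal T^*\Xi\|\le\sigma^{1/3}$ for some spread $\Xi$.

Fix $y$ and a spread $\Xi$. Since $d\psi(y)=O(1)$ and $J_\psi(y)\ge\sigma^{M/24}$, at least $3M/4$ singular values of $d\psi(y)$ are $\Omega(\sigma^{1/6})$. The map $C\mapsto C^\top\Xi$ has at least $M/2$ singular values that are at least $\theta$. Hence $C\mapsto\mathcal T^*\Xi$ multiplies lengths by $\Omega(\sigma^{1/6})$ on some subspace of dimension $M/4$.

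On each translate of this subspace, the condition $\|\mathcal T^*\Xi\|=O(\sigma^{1/3})$ confines $C$ to a set of diameter $O(\sigma^{1/6})$. So the condition holds on a part of $\mathcal X$ of volume $O(\sigma^{M/24})$.

The spread matrices have a $\sigma^{1/3}$-net of size $O(\sigma^{-k^2/3})$. For each $y$, the matrices $C$ with $(C,y)$ blocked therefore have volume
$$O(\sigma^{M/24-k^2/3})=O(\sigma^{8k^2}).$$
As $J_\psi=O(1)$, the points $(C,\psi(y))$ coming from blocked pairs also fit in (5).

**Step 4: the other pairs lead to singular systems.** Fix $\psi$ and $C\in\mathcal A$, and cut $(0,1)^M$ by a grid of mesh $\sigma^{2/3}$. In one cell, let $W$ be the set of $y\in G_\psi$ such that $(C,y)$ is not blocked and $(C,\psi(y))\in\mathcal H$. Suppose that $W$ contains a point $y_0$, and take $\mathcal T$ at $y_0$.

Let $\mathcal N$ be spanned by the eigenvectors of $\mathcal T\mathcal T^*$ with eigenvalue at most $\sigma^{2/3}$. It contains no spread matrix, so Lemma 2 provides $T\perp\mathcal N$. There is then a vector $v$ with $\mathcal Tv=\sigma T$ and $\|v\|\le3\sigma^{2/3}$.

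For $y\in W$ and $0\le t\le1$, the point $y+tv$ lies in a ball $B$ of radius $O(\sigma^{2/3})$ around $y_0$. This ball lies inside the one given by Lemma 1. The bound on second derivatives gives
$$C\psi(y+tv)=C\psi(y)+t\sigma T+O(\sigma^{4/3})=\sigma(\mathrm{Id}+tT+\Delta),\qquad\|\Delta\|\le2\gamma .$$
The determinant is positive at $t=0$ and negative at $t=1$. So each of these parallel segments meets $Z'=B\cap\psi^{-1}(Z_C)$. Projecting along $v$ gives $\operatorname{vol}W\le\operatorname{diam}(W)\operatorname{area}Z'$. Since $J_\psi$ varies by a bounded factor on $B$,
$$\operatorname{vol}\psi(W)=O\Big(\int_{Z'}J_\psi\,d\,\mathrm{area}\Big).$$

Now sum over the cells. The balls $B$ have bounded overlap and lie in $\{J_\psi>0\}$. There, $\psi^{-1}(Z_C)$ is semialgebraic of dimension at most $M-1$. Since $d\psi=O(1)$, the map $\psi$ multiplies areas by $\Omega(J_\psi)$. Each point has $\tilde O(1)$ preimages in $\{J_\psi>0\}$, because these are isolated points of its fibre. The area formula gives
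$$\sum_W\operatorname{vol}\psi(W)\le\tilde O\big(\operatorname{area}(Z_C\cap\mathcal B)\big).$$
Summing over $\psi$ and integrating over $C\in\mathcal A$ proves (5).

**Step 5: concluding.** We also have $\lambda(R\cap\mathcal H)\le\lambda(R)$. Using $\min(\alpha,\beta)\le\alpha^{3/4}\beta^{1/4}$, we deduce from (5) that
$$\lambda(R\cap\mathcal H)\le\tilde O\big(\nu(R)+\lambda(R)^{3/4}\sigma^{2k^2}\big).$$
Sum over the rectangles contained in $\mathcal S$ and take expectations. By (3) and (4),
$$\sigma^{k^2}\le\tilde O\big(\sigma^{k^2+1}+24^N\sigma^{2k^2}\big).$$
Hence $N\log_224\ge k^2L/3-O(\log L)$. Since $3\log_224<14$, the result follows. ∎

### 2.2 Upper bound

**Theorem 2.** *Fix $1\le m\le d$, and let $\epsilon$ be small enough in terms of $d$. There is a deterministic algorithm, comparing only points of $D$, that reaches precision $\epsilon$ on every $f\in F_{m,d}$ with at most*
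$$80\,(m+\min(m,u)^2)\,L$$
*comparisons.*

**Remarks.** Describing $P$ to precision $\epsilon$ takes order $muL$ bits, which is too much both when $u\ll m$ and when $u\gg m$. We reduce instead to a linear program in about $\min(m,u)$ variables, and read only a few of its constraints at a time.

Small working sets of constraints go back to Clarkson [7]. Bisection on signs of directional derivatives is also standard; see for example [17].

We use the quantitative Helly theorem of Bárány, Katchalski and Pach [9]. If finitely many half-spaces of $\mathbb R^n$ have an intersection of positive finite volume, then at most $2n$ of them have an intersection whose volume is at most $H$ times larger, where $H$ depends on $n$ only.

**Lemma 3.** *Let $\ell_1,\dots,\ell_K$ be unknown affine functions with $|\ell_j|\le1$ on $Q=[-1,1]^n$. Put*
$$S_I(t)=\{w\in Q:\ell_j(w)\le t\text{ for all }j\in I\},\qquad S=S_{\{1,\dots,K\}},$$
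*and assume $S(0)\ne\emptyset$. A test takes $j$, $w\in Q$ and $|c|\le4$, and tells whether $\ell_j(w)\le c$. It may err when $|\ell_j(w)-c|\le\eta^2$.*

*For fixed $n,K$ and $\eta\to0$, a deterministic algorithm using $(6n(n+1)+o(1))\log_2(1/\eta)$ tests finds:*

1. *a point of $S(2\eta)$;*
2. *a set $I$ with $|I|\le2n$, such that the oscillation of any affine function on $S_I(2\eta)$ is at most a constant, depending on $n$, times its oscillation on $S(2\eta)$.*

**Proof.** Fix $w^*\in S(0)$. Put $\tau=\lceil\sqrt{\log_2(1/\eta)}\rceil$ and $q=\eta^{-1/\tau}$, so that $q\to\infty$. We lower a level $t$ from $1$ to $\eta$ in $\tau$ stages, each replacing $t$ by $t'=t/q$.

**Step 1: the invariant.** We keep a simplex $\Sigma\subset S(2t)$ and a set $I$ with $|I|\le2n$ such that
$$\operatorname{vol}\Sigma\ge c_0\operatorname{vol}S_I(t).$$
The constant $c_0=c_0(n)\le1/n!$ is fixed in Step 3. Initially $I=\emptyset$ and $\Sigma$ is a corner simplex of $Q$.

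Halving $S_I(2t)$ about $w^*$ maps it into $S_I(t)$, so $\operatorname{vol}S_I(2t)\le2^n\operatorname{vol}\Sigma/c_0$. Barycentric coordinates are ratios of volumes of simplices. Hence the points of $S_I(2t)$ have barycentric coordinates at most $2^n/c_0$ in absolute value with respect to $\Sigma$. At $t=\eta$ this gives both conclusions.

During a stage we use coordinates in which $\Sigma$ is the standard simplex. Then $S_I(2t)$ has diameter $O(1)$.

**Step 2: reading a constraint.** At each vertex of $\Sigma$, the value of $3t-\ell_j$ lies in $[t,4]$. Bisection on its logarithm finds it with relative error $O(q^{-3})$, using $3\log_2q+O(\log\log(1/\eta))$ tests. Wrong answers are harmless since $\eta^2\le tq^{-3}$.

Let $\hat\ell_j$ be the interpolated estimate. For a set $I'$ of constraints read in this stage, define $\hat S_{I'}$ like $S_{I'}(t')$, with $\hat\ell_j$ in place of $\ell_j$. Let $b$ be the barycentre of $\Sigma$ and put $w_0=w^*+(b-w^*)/(3q)$. We claim:

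$(*)$ If one of $S_{I'}(t')$ and $\hat S_{I'}$ has diameter $O(1)$, then each lies in the $(1+O(1/q))$-dilate of the other about $w_0$.

To see this, put $\beta_j=3t-\ell_j(b)$, the mean of the $n+1$ positive vertex values. Then $\nabla\ell_j=O(\beta_j)$, and the coefficients of $\hat\ell_j-\ell_j$ are $O(q^{-3}\beta_j)$. Also $w_0=O(1)$ is interior to $Q$, and $t'-\ell_j(w_0)\ge\beta_j/(3q)$. Hence
$$\frac{\nabla\hat\ell_j}{t'-\hat\ell_j(w_0)}-\frac{\nabla\ell_j}{t'-\ell_j(w_0)}=O(1/q).$$
The polars of the two bodies about $w_0$ are the convex hulls of these vectors and of common vectors coming from $Q$. So their support functions differ by $O(1/q)$ on the unit sphere. One polar contains a centred ball of radius $\Omega(1)$, which proves $(*)$. In particular, the two volumes are then within a factor $2$.

**Step 3: an attempt.** Read the constraints in $I$, so that $(*)$ applies to $I$. By John's theorem, an affine map places $\hat S_I$ between balls of radii $1$ and $n$. In that position, take a net of $\hat S_I$ of size $O(1)$ whose mesh is a small constant depending on $n$.

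Test all $K$ constraints at every net point against $\frac32t'$. Points passing all tests lie in $S(2t')$, and all net points in $S(t')$ pass. The attempt *succeeds* if some simplex with passing vertices has volume at least $2c_0\operatorname{vol}\hat S_I$. That simplex restores the invariant at level $t'$.

Call $I$ *adequate* at $t'$ if $\operatorname{vol}S_I(t')\le4H\operatorname{vol}S(t')$. In that case, the half-size copy of $S(t')$ about $w_0$ is a convex subset of $S(t')\cap\hat S_I$ that fills a fraction at least $2^{-n}/(8H)$ of $\hat S_I$. In John position it therefore contains a ball whose radius depends on $n$ only. We can thus fix the mesh and $c_0$, depending on $n$ only, so that an attempt with an adequate set always succeeds.

**Step 4: after a failure.** Read all $K$ constraints. Statement $(*)$ applies to the full set, since $S(t')\subset S_I(2t)$. By quantitative Helly, choose $I'$ with $|I'|\le2n$ and
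$$\operatorname{vol}\hat S_{I'}\le H\operatorname{vol}\hat S_{\{1,\dots,K\}}.$$
The barycentric argument of Step 1, applied to a largest simplex in $\hat S_{\{1,\dots,K\}}$, shows that $\hat S_{I'}$ has diameter $O(1)$. So $(*)$ applies to $I'$, and $I'$ is adequate at $t'$. Repeat the attempt with $I'$ in place of $I$; it succeeds.

**Step 5: there are $O(1)$ failures.** The sets $S_I(t)$ are parallel slices of a polyhedron with $O(1)$ facets. So $\operatorname{vol}S_I(t)$ is piecewise polynomial in $t$, of degree at most $n$, with $O(1)$ pieces. The levels at which a given $I$ is adequate therefore form $O(1)$ intervals.

A set is adequate when it is chosen in Step 4, and inadequate when it fails. So two choices of the same set occur in different intervals. As there are $O(1)$ sets, there are $O(1)$ failures.

The regular readings cost $2n(n+1)\tau\,(3\log_2q+O(\log\log(1/\eta)))$ tests. The nets cost $O(\tau)$, and the failures cost $O(\log q+\log\log(1/\eta))$. Since $\tau\log_2q=\log_2(1/\eta)$, the total is as stated. ∎

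**Proof of Theorem 2.** Put $g(z)=P(z-x^*)$ and let $z_c$ be the centre of $D$. We have
$$f(z+tv)-f(z-tv)=4t\langle v,g(z)\rangle .$$
So for $z\in D$ and $v\in\mathbb R^d$, one comparison inside $D$ gives the sign of $\langle v,g(z)\rangle$. We call this the *query* $(v,z)$.

Suppose first that $m=1$, and query the signs of the coordinates of $g(z_c)$. If they all vanish, $z_c$ is optimal. Otherwise they give a vertex $p$ of $[0,1]^d$ minimising $\langle g(z_c),\cdot\rangle$. The hyperplane of optima crosses the open segment from $z_c$ to $p$, and bisection finishes in $L+O(1)$ queries.

From now on $m\ge2$. A *measurement* is a bisection of a bounded interval down to length $\xi=\epsilon^5$. It costs $5L+O(1)$ comparisons.

**Step 1: a rough estimate of $P$.** Consider two instances, with optima in $[0,1]^d$, whose projections $P,P'$ are at operator distance at least $\frac12$. Some query has strictly opposite signs on them. Indeed, otherwise $g(z)$ and $g'(z)$ would be parallel wherever both are nonzero, and $P$ and $P'$ would have the same range.

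Having strictly opposite signs is an open condition, and these pairs of instances form a compact set. So a fixed finite list of queries separates them all. Ask these queries and take any projection $\hat P$ consistent with the answers. It is at operator distance less than $\frac12$ from $P$.

Put $V=\operatorname{range}\hat P$. Lengths shrink by a factor at most $2$ under $P$ on $V$, under $\hat P$ on $\operatorname{range}P$, and under $\mathrm{Id}-P$ on $V^\perp$.

**Step 2: from signs to thresholds.** Bisection on a half-circle in $V$ finds, in $O(1)$ queries, a unit vector $e\in V$ with $|\langle e,g(z_c)\rangle|\le\frac1{32}$. Put
$$\alpha=\|Pe\|^2\in[\tfrac14,1],\qquad h(z)=\langle e,g(z)\rangle/\alpha .$$
Then $h$ is affine, with $|h(z_c)|\le\frac18$, $\|\nabla h\|=\alpha^{-1/2}\le2$ and $h(z+te)=h(z)+t$.

For $z$ within $\frac1{32}$ of $z_c$, one measurement finds $h(z)$, as the zero of $t\mapsto h(z-te)$ in $[-\frac14,\frac14]$. So if $U$ is an affine subspace containing $z_c$ and $z_0=z_c+e/4$, then $\dim U+1$ measurements give an estimate $\hat h=h+O(\xi)$ on $U\cap D$.

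Let $B\subset D$ be the ball of radius $\frac1{32}$ around $z_0$. On it, $h\ge\frac1{16}$. For $z\in B\cap U$ and bounded $c$, the single query $(v-ce/\hat h(z),\,z)$ returns the sign of
$$\langle v,g(z)\rangle/\alpha-c+O(\xi). \tag{6}$$

**Step 3: few useless directions, $u<m$.** Apply Step 2 with $U=\mathbb R^d$. This also gives $\alpha=\|\nabla h\|^{-2}$ up to $O(\xi)$. Measure the $d$ coordinates of $g(z_0)$ using (6).

For $z$ in a fixed bounded set, possibly outside $D$, and a large constant $\Lambda$, we have
$$g(z)=g(z_0)+\Lambda\big(g(z')-g(z_0)\big),\qquad z'=z_0+(z-z_0)/\Lambda\in B .$$
So one query compares any coordinate of $\pi(z)=z-g(z)$ with any bounded threshold, up to an error $O(\xi)$. Note that $\pi(z)$ is the projection of $z$ onto $x^*+\ker P$.

Let $b_1,\dots,b_u$ be an orthonormal basis of $V^\perp$, and put $z(w)=2\sqrt d\sum_iw_ib_i$. By Step 1, some $w\in[-1,1]^u$ satisfies $(\mathrm{Id}-P)z(w)=(\mathrm{Id}-P)x^*$, that is, $\pi(z(w))=x^*$.

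Apply Lemma 3 with $\eta=\epsilon^2$ to the $2d$ functions $-\pi_j(z(w))$ and $\pi_j(z(w))-1$, divided by a suitable constant. It returns $w$ with $\pi(z(w))$ within $O(\epsilon^2)$ of $D$. If $u=0$, simply take $z=0$.

Measure the $d$ coordinates of this projection and clip them to $[\epsilon^2,1-\epsilon^2]$. The result lies in $D$ and has fitness $O(\epsilon^4)$. As $d<2m$, the cost is
$$\big(5(3d+1)+12u(u+1)+o(1)\big)L\le30(m+u^2)L .$$

**Step 4: many useless directions, $u\ge m$.** Let $p_1,\dots,p_{2^d}$ be the vertices of $[\epsilon^3,1-\epsilon^3]^d$. The best of them, found with $O(1)$ comparisons, is a first candidate. We construct a second candidate and output the better of the two.

Identify $V$ with $\mathbb R^m$ and put $a_j=\hat Pg(p_j)$. For $y\in V$, the query $(y,p_j)$ gives the sign of $\langle y,a_j\rangle$. With $O(1)$ queries we either detect that $a_j=0$, and output the optimum $p_j$, or find a signed coordinate vector $e_j$ with $\langle e_j,a_j\rangle=\|a_j\|_\infty$. Put $\bar a_j=a_j/\|a_j\|_\infty$. Since
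$$\langle y,\bar a_j\rangle-c=\langle y-ce_j,\bar a_j\rangle,$$
a threshold test on $\langle y,\bar a_j\rangle$ costs one query.

Apply Lemma 3 with $\eta=\epsilon^2$ in the variables $(y,s)\in[-1,1]^{m+1}$. The functions are $-s$ and $s-\langle y,\bar a_j\rangle$, each divided by $m+1$. They all vanish at the origin, so the lemma applies. Let $I$ be the set returned, and let $\Gamma$ be the convex hull of the at most $2m+2$ vertices indexed by $I$.

Suppose that the first candidate is not a solution. We claim that $\Gamma$ then contains a point of fitness $O(\epsilon^4)$.

In this case $\|a_j\|_\infty=\Omega(\epsilon)$ for all $j$. The point $x^*$ is within $O(\epsilon^3)$ of the smaller cube, so some convex combination of the $a_j$ has norm $O(\epsilon^3)$. After renormalising the weights, some convex combination of the $\bar a_j$ has norm $O(\epsilon^2)$. Hence $|s|=O(\epsilon^2)$ on $S(2\eta)$. By Lemma 3, the same holds on $S_I(2\eta)$.

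In particular $(0,1)\notin S_I(2\eta)$, so $I$ indexes at least one vertex. Let $\zeta$ be the distance from $0$ to the convex hull of the corresponding $\bar a_j$. By separation, some $y$ with $\|y\|\le1$ has $(y,\min(\zeta,1))\in S_I(0)$. Thus $\zeta=O(\epsilon^2)$. Since $\|a_j\|_\infty=O(1)$, renormalising again gives $p\in\Gamma$ with $\hat Pg(p)=O(\epsilon^2)$. By Step 1, $f(p)=O(\epsilon^4)$, as claimed.

**Step 5: optimising on the selected vertices.** If $\Gamma$ is empty, output the first candidate. Otherwise apply Step 2 to the affine hull $U$ of $\Gamma$, $z_c$ and $z_0$, which has dimension at most $2m+3$.

Use (6) to measure the derivatives of $f/\alpha$ along an orthonormal basis $(v_i)$ of the directions of $U$, at $z_0$ and at the points $z_0+v_i/64$. This determines the quadratic $f/\alpha$ on $U\cap D$, up to an additive constant and an error $O(\xi)$. The second candidate is a minimiser of this estimate on $\Gamma$. If the first candidate is not a solution, the second has fitness $O(\epsilon^4)\le\epsilon^2$.

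This step uses at most $(2m+4)^2$ measurements. The total cost when $u\ge m$ is at most
$$\big(12(m+1)(m+2)+5(2m+4)^2+o(1)\big)L,$$
which is at most $80(m+m^2)L$ for $m\ge2$ and small $\epsilon$. ∎

## 3 Consequences for algorithms and invariances

(i) *Rotations and bounds are harmless separately.* Without the box, the cost per bit has order $m$ for every rotation. With the box and axis-parallel useless directions, $d$ queries at the centre identify the coordinates that must move, and coordinate-wise bisection costs $mL+O(1)$ for fixed $d$. The quadratic term needs both.

(ii) *Constraint handling cannot restore the invariance.* Invariance under the addition of useless variables was introduced in [3]. By Theorem 1, no resampling or repair rule gives a comparison-based algorithm feasible outputs at a cost of order $m$ per bit on all of $F_{m,d}$. The same holds for additive penalties. Indeed, the proof applies unchanged to any query for the sign of $c_0+\sum_ic_if(z_i)$, since by (1) this is again of the form $X(C)-Y(E)$.

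(iii) *The saturation at $m^2$ depends on the domain.* On the open unit ball, take $m=1$ and $f(x)=(\langle b,x\rangle-1+\epsilon)^2$ with $b$ an unknown unit vector. A feasible point of fitness at most $\epsilon^2$ lies within $2\sqrt\epsilon$ of $b$. Counting outputs shows that the cost per bit is then at least of order $d-1$.

## 4 Conclusion

For rotated spheres in a box, the worst-case cost per bit at high precision is $\Theta(m+\min(m,u)^2)$. It depends on the dimension of the set of optima as well as on its codimension. Useless directions allow a face of the box to carry an ill-conditioned problem in order $\min(m,u)$ variables, and leaving the face does not remove that cost.

**Further work.** (a) Our two universal constants are far apart, and the exact rate is open. (b) The lower-order terms in Theorem 2 grow at least exponentially with $d$. A version with polynomial overhead would be needed for large scale use. (c) It would be useful to know how the cost interpolates between orders $m$ and $m+\min(m,u)^2$ when some optimum is known to lie at a given distance from the boundary.
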